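# Sharp model-free limits on the win rate, divergence and expected cost of tree search

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal disproved a conjectured bound on the win rate of best-of-n sampling in terms of its Kullback–Leibler divergence [9]. This paper finds sharp model-free limits for a wider class of methods: all searches that assemble a response from $B$ blocks sampled from a finite generator, with arbitrary branching, backtracking and guidance. For $B\ge2$, a one-variable formula gives the least expected number of block draws that turns one distribution into another, minimized over generators and searches. The formula is within a factor $1+1/(eB)$ of $B\exp(D_s/B)$, where $D_s$ is the Rényi divergence of order $s=B/(B-1)$. It yields the exact frontier of win rate, divergence and expected cost. Exactness allows the response to be a function of the blocks. If divergence is measured on the whole block sequence, at most one more expected draw is needed. For searches with at most $n$ draws at each depth, including sampled beam search and sequential Monte Carlo, the possible outputs over all generators are characterized up to closure. This gives sharp depth-$B$ versions of the best-of-n bounds $\log n-(n-1)/n$ and $n/(n+1)$.

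## 1 The question behind the conjecture

Consider one prompt with $k$ responses of distinct rewards, numbered from worst to best. The reference distribution $p$ has positive entries and cumulative sums $F_0=0,F_1,\dots,F_k$. An inference method replaces $p$ by a selected distribution $q$. Write $L_i=q_i/p_i$, and let $g$ be the density on $[0,1]$ that equals $L_i$ on $(F_{i-1},F_i]$. With half credit for ties and natural logarithms, the win rate against $p$ and the divergence from $p$ are

$$W=\sum_i q_i\frac{F_{i-1}+F_i}{2}=\int_0^1 xg(x)\,dx,\qquad D=\sum_i q_i\log L_i=\int_0^1 g\log g. \tag{1}$$

For best-of-n, Beirami et al. [1] proved

$$D\le\log n-\frac{n-1}{n},\qquad W\le\frac n{n+1}. \tag{2}$$

They also conjectured that $W\le\ell^{-1}(D)$, where $\ell(w)=\log\frac w{1-w}+\frac1w-2$ on $[1/2,1)$. Goyal [9] refuted this for each $n\ge2$. Such bounds are meant to say which combinations of win rate, divergence and sampling cost are possible, whatever the model. This paper answers that question for methods that may also branch at partial responses.

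A *generator of depth $B$* consists of a distribution $\pi$ on sequences of $B$ blocks from a finite alphabet, and a map from these sequences to responses. The sequences are called *traces*. The reference distribution is the law of the response under $\pi$. The response may be the whole trace, or a part of it such as the answer that follows a chain of reasoning.

A *search* holds a set of prefixes, at first only the empty one. A *draw* takes a held prefix $y$ of length $|y|<B$, samples a fresh block $b$ from $\pi(\cdot\mid y)$, and adds $yb$ to the set. The depth of this draw is $|y|+1$. The search stops almost surely and returns a held trace, whose response has law $q$. Its decisions may use all earlier draws, private randomness, and complete knowledge of the generator and the rewards. Its *budget* $m$ is the expected number of draws. Best-of-n has $m=nB$. Blockwise best-of-n [13], sampled beam search, sequential Monte Carlo and sampled tree search with any verifier also fit this definition.

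The upper bounds on $W$ below hold for every pairwise judge, even a nontransitive one. If $J_{ij}\in[0,1]$ and $J_{ij}+J_{ji}=1$, then

$$\sum_{i,j}q_ip_jJ_{ij}=\frac12+\frac12\sum_{i,j}p_ip_j(L_i-L_j)\Big(J_{ij}-\frac12\Big)\le\frac12+\frac14\sum_{i,j}p_ip_j|L_i-L_j|. \tag{3}$$

The right side equals $W$ when the responses are ranked by $L_i$.

Theorem 1 gives the least budget for every pair $(p,q)$, over all generators of a given depth $B\ge2$. Theorem 3 derives the exact frontier of $(W,D,m)$ over the same class, and Corollary 4 gives the best win rate in closed form. Theorem 5 treats searches with a fixed limit on the draws at each depth. Section 5 states the scope of these results, and Section 6 discusses earlier work.

## 2 The exact cost of a selected distribution

In Sections 2 and 3, let $B\ge2$ and $s=B/(B-1)$. For $v\ge0$ and $c\ge1$, define

$$h_c(v)=(B-1)\max\{v,\;v^sc^{1-s}\},\qquad C_B(q\|p)=\min_{c\ge1}\Big\{c+\sum_i p_ih_c(L_i)\Big\}. \tag{4}$$

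The function $h_c(v)$ is jointly convex in $(v,c)$, because $v^sc^{1-s}$ is the perspective of $v^s$. The Rényi divergence of order $s$ is $D_s=(s-1)^{-1}\log\sum_i p_iL_i^s$.

**Theorem 1.** *Fix $p$, $q$ and $B\ge2$.*

*(a) Among all generators of depth $B$ with reference distribution $p$, and all searches with selected distribution $q$, the least budget is $C_B(q\|p)$.*

*(b) With budget at most $C_B(q\|p)+1$, the generator and search can be chosen so that each trace with response $i$ is returned with $L_i$ times its reference probability.*

*(c) With $R=\exp(D_s/B)$,*

$$BR\le C_B(q\|p)\le BR+\min\{R/e,\;B-1\}. \tag{5}$$

In (b), every trace can be made its own response by refining the order of the old responses. This leaves $g$, $W$ and $D$ unchanged.

*Proof.* The first step fixes the generator and the law $\sigma$ of the returned trace. Only prefixes of positive reference probability are considered. Let $\pi(y)$ and $\sigma(y)$ be the probabilities that the trace begins with $y$, and put $\Lambda(y)=\sigma(y)/\pi(y)$. Then $\Lambda(y)=\sum_b\pi(b\mid y)\Lambda(yb)$. The least budget that produces $\sigma$ is

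$$\sum_{|y|<B}\pi(y)\max_b\Lambda(yb). \tag{6}$$

To see this, let $N_y$ count the draws made from $y$. The decision to draw precedes the outcome, so the expected number of these draws that produce $b$ is $\pi(b\mid y)\,\mathbb EN_y$. At least one is needed to return a trace that begins with $yb$. Hence $\mathbb EN_y\ge\sigma(yb)/\pi(b\mid y)=\pi(y)\Lambda(yb)$, and every search costs at least (6).

Conversely, build one trace by rejection sampling. At the current prefix $y$, accept a drawn block $b$ with probability $\Lambda(yb)/\max_{b'}\Lambda(yb')$. The accepted block has law $\sigma(\cdot\mid y)$. The prefix $y$ becomes current with probability $\sigma(y)$, and it then uses $\max_b\Lambda(yb)/\Lambda(y)$ draws on average. The total is (6).

Next comes the lower bound in (a). For $\sigma(y)>0$, put $M(y)=\max_b\Lambda(yb)/\Lambda(y)\ge1$, and let $c$ be its value at the empty prefix. Let $Y_t$ denote the first $t$ blocks of a trace. Then (6) equals

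$$c+\mathbb E_\sigma\sum_{t=1}^{B-1}M(Y_t).$$

The product of these $B-1$ values of $M$ is at least one. By telescoping, it is also at least $\Lambda(Y_B)/c$. The arithmetic–geometric mean inequality gives

$$m\ge c+(B-1)\,\mathbb E_\sigma\max\{1,\Lambda(Y_B)/c\}^{1/(B-1)}=c+\mathbb E_\pi h_c(\Lambda(Y_B)).$$

Under $\pi$, the conditional mean of $\Lambda(Y_B)$ given response $i$ is $L_i$. Jensen's inequality therefore yields $m\ge C_B(q\|p)$.

To attain this value, take a minimizing $c$ in (4). Put $u_i=\max\{1,L_i/c\}^{1/(B-1)}$, so that

$$C_B(q\|p)=c+(B-1)\sum_i q_iu_i. \tag{7}$$

Let the first block be the label $i$ with probability $q_i/c$, and a failure otherwise. After label $i$, each later block passes with probability $1/u_i$ and fails otherwise. A trace with label $i$ and no failure has response $i$. Its probability is

$$a_i=\frac{q_i}{cu_i^{B-1}}=\min\{q_i/c,\;p_i\}\le p_i.$$

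If a failure occurs, the last block also records a response, drawn with probabilities proportional to $p_i-a_i$. The reference distribution is then $p$. The search redraws each block until it does not fail. Its selected distribution is $q$, and its budget is (7). This proves (a).

For (b), keep the same $c$ and $u_i$. Split $p$ into groups on which $L$ has mean one. Each response with $L_i=1$ forms its own group. Put $\Delta=\sum_ip_i(L_i-1)^+=\sum_jp_j(1-L_j)^+$. For each pair with $L_i>1>L_j$, form a group with mass $p_ip_j(1-L_j)/\Delta$ on $i$ and mass $p_ip_j(L_i-1)/\Delta$ on $j$. The groups add up to $p$. For such a pair, define

$$\omega=\frac{p_ip_j(L_i-L_j)}{\Delta},\qquad\beta=\min\{L_i,c+1\},\qquad r=\Big(\frac{L_i-L_j}{\beta-L_j}\Big)^{1/(B-1)}.$$

Here $\omega$ is the mass of the group. Also $1\le r\le u_i$, since either $\beta=L_i$ or $\beta-L_j\ge c$.

The first block names a group, chosen according to its mass. In the group $(i,j)$, this block also passes with probability $(1-L_j)/(\beta-L_j)$. Each later block passes with probability $1/r$. The response is $i$ if every block passes, and $j$ otherwise. Thus $i$ has conditional probability $(1-L_j)/(L_i-L_j)$, as the group requires.

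Let $\sigma$ multiply the probability of each trace by the value of $L$ at its response. In the group $(i,j)$, the ratio $\Lambda$ is $L_j$ after a failure and $L_j+(\beta-L_j)r^{t-1}$ after $t$ passes. The empty prefix therefore contributes at most $c+1$ to (6).

For $1\le t<B$, the prefixes of length $t$ satisfy $\sum_y\pi(y)\Lambda(y)=1$. Only a prefix without failures can have $\max_b\Lambda(yb)>\Lambda(y)$. In the group $(i,j)$, this prefix has probability $\omega(1-L_j)r^{1-t}/(\beta-L_j)$. Its excess contribution to (6) is

$$\omega(1-L_j)(r-1)\le q_i\,\frac{p_j(1-L_j)}{\Delta}\,(u_i-1).$$

Summing over the pairs shows that length $t$ contributes at most $1+\sum_iq_i(u_i-1)=\sum_iq_iu_i$. Comparison with (7) proves (b).

For (c), note that $R^s=\sum_ip_iL_i^s\ge1$. The arithmetic–geometric mean inequality gives $c+(B-1)R^sc^{1-s}\ge BR$, which is the lower bound. For the upper bound, take $c=R$. The difference $h_c(v)-(B-1)v^sc^{1-s}$ vanishes at zero and for $v\ge c$. For $0<v<c$ it equals

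$$(B-1)v\big(1-(v/c)^{1/(B-1)}\big).$$

This is at most $(B-1)v$. It is also at most $v\log(c/v)\le c/e$. Averaging under $p$ gives (5). □

For example, the counterexample in [9] has $p=(2,1,1,1)/5$ and $q=(4,5,7,9)/25$. At depth two, its least cost is $(9+10\sqrt{26})/25\approx2.40$ draws. Best-of-2 uses four.

The returned trace accounts for $B$ draws, so $m-B$ is the expected number discarded. Padding shorter traces to a common length does not change this number. Theorem 1 thus gives the divergence a meaning in terms of computation.

**Corollary 2.** *Over all depths, generators and searches that turn $p$ into $q$, the infimum of the expected number of discarded draws is $\sum_iq_i\log^+L_i$. This number lies between $D$ and $D+1/e$.*

*Proof.* By padding, assume $B\ge2$. In (7), $c-1\ge\log c$ and $(B-1)(u_i-1)\ge\log^+(L_i/c)$. Hence $C_B-B\ge\sum_iq_i\log^+L_i$. Taking $c=1$ and $B\to\infty$ approaches this value. Its excess over $D$ is $\sum_ip_iL_i\log^+(1/L_i)$, which lies in $[0,1/e]$. □

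## 3 The frontier at every budget

Call $(w,d,N)$ *attainable* if some generator of depth $B$, some rewards and some search have $W\ge w$, $D\le d$ and $m\le N$. Let $\mathcal R_B$ be the closure of the set of attainable triples.

For $\lambda,\mu>0$, define functions $\rho$ and $\eta$ of a real variable $z$ by the table

| $z$ | $\rho$ | $\eta$ |
|---|---|---|
| $z\le0$ | $e^z$ | $0$ |
| $0\le z\le\mu$ | $1$ | $z/\mu$ |
| $z=(B-1)\log u+\mu(Bu-B+1)$, with $u\ge1$ | $u^{B-1}$ | $u^B$ |

Substitute $z=\lambda x-\tau$, and let $\bar\rho$ and $\bar\eta$ be the integrals over $0\le x\le1$. Both are continuous in $\tau$. They tend to infinity as $\tau\to-\infty$ and to zero as $\tau\to\infty$. Choose any $\tau$ with $\max\{\bar\rho,\bar\eta\}=1$, and put

$$\Psi_B(\lambda,\mu)=\tau+\log\bar\rho-\mu(B-\bar\eta).$$

The integrals are elementary, since the substitution $u$ makes the integrands polynomial in the third range.

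**Theorem 3.** *For $B\ge2$, the region $\mathcal R_B$ consists exactly of the triples with*

$$\lambda w-d-\mu N\le\Psi_B(\lambda,\mu)\qquad\text{for all }\lambda,\mu>0. \tag{8}$$

*Each inequality is approached with uniform reference distributions and discretizations of the density $\rho/\bar\rho$. If $(w,d,N)\in\mathcal R_B$, then $(w,d,N+1)$ is a limit of triples attainable with the whole trace as the response.*

Because (8) is linear, it also holds for averages over prompts, however the draws are divided among them.

*Proof.* Let $\mathcal K$ be the set of triples for which some bounded density $g$ on $[0,1]$ and some $c\ge1$ satisfy

$$\int xg\ge w,\qquad\int g\log g\le d,\qquad c+\int h_c(g)\le N.$$

Joint convexity of $h$ makes $\mathcal K$ convex. By (1) and Theorem 1(a), it contains every attainable triple.

Conversely, take such a density. Let $p$ be uniform on $k$ responses, and let $q_i$ be the integral of $g$ over the $i$th interval of length $1/k$. Jensen's inequality gives $D\le d$ and $C_B(q\|p)\le N$. Also $W\ge w-1/(2k)$. Theorem 1(a) now shows that $\mathcal R_B$ is the closure of $\mathcal K$. Theorem 1(b) gives the assertion about whole traces.

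The next step bounds the cost by a linear functional. Call a triple $(\rho,\eta,\kappa)$ *admissible* if it has one of the forms

$$(\theta,0,0),\qquad(1,\theta,\theta),\qquad(u^{B-1},u^B,Bu-B+1),$$

where $0\le\theta\le1$ and $u\ge1$. Every admissible triple satisfies

$$h_c(v)\ge(B-1+\kappa)v-\eta c,\qquad\text{with equality at }v=c\rho. \tag{9}$$

For the first form this follows from (4). For the third it follows from the arithmetic–geometric mean inequality $(B-1)v^sc^{1-s}+u^Bc\ge Buv$. The inequality for the second form is a convex combination of those for the first form and for the third with $u=1$.

Let a bounded admissible triple depend measurably on $x$, with $\bar\rho>0$ and $\max\{\bar\rho,\bar\eta\}=1$. Integrate (9) at $v=g(x)$ and use $c(1-\bar\eta)\ge1-\bar\eta$. This gives

$$c+\int h_c(g)\ge B-\bar\eta+\int\kappa g. \tag{10}$$

Equality holds for $g=\rho/\bar\rho$ and $c=1/\bar\rho$, because then $c=1$ or $\bar\eta=1$.

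The functions in the table, with $\kappa=(z-\log\rho)/\mu$, form admissible triples. Nonnegativity of relative entropy gives

$$\int g\log g\ge\int g\log\rho-\log\bar\rho,$$

with equality for the same $g$. Add $\mu$ times (10), and use $\log\rho+\mu\kappa=\lambda x-\tau$. The result is

$$\int g\log g+\mu\Big(c+\int h_c(g)\Big)\ge\lambda\int xg-\Psi_B(\lambda,\mu),$$

and equality is attained. Hence $\Psi_B(\lambda,\mu)$ is the maximum of $\lambda w-d-\mu N$ on $\mathcal R_B$.

Finally, a point outside the closed convex set $\mathcal R_B$ is strictly separated from it by a functional $\alpha_1w-\alpha_2d-\alpha_3N$ that is bounded above on $\mathcal R_B$. The region is stable under decreasing $w$ and increasing $d$ or $N$, so all $\alpha_j\ge0$. The functional $w-d-N$ is at most one on the region. Adding a small positive multiple of it preserves strict separation and makes every coefficient positive. The point therefore violates one of the inequalities (8). □

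The largest win rate and the largest divergence at a given budget have closed forms.

**Corollary 4.** *Let $B\ge2$. For $U\ge1$, put*

$$a=\frac1{B+1}\Big(BU-\frac{B-1}{2U^B}\Big),\qquad N=BU-a+(1-a)^+.$$

*Every $N\ge B$ arises in this way. Over all generators of depth $B$ and all searches with budget at most $N$,*

$$\sup W=1-\frac{\min\{1,a\}}{U^B},\qquad\max D=B\log\frac NB. \tag{11}$$

*Both values are unchanged if the response must be the whole trace.*

*Proof.* The budget $N$ is continuous in $U$, equals $B$ at $U=1$, and tends to infinity. Put

$$c_*=\max\{1,a\},\qquad z=BU-B+1-c_*U^B(1-x).$$

Bernoulli's inequality shows that $z\le0$ at $x=0$. Use the admissible triple $(0,0,0)$ where $z\le0$, the triple $(1,z,z)$ where $0<z\le1$, and the third form with $Bu-B+1=z$ where $z>1$. Thus $\kappa=z^+$. Integration gives

$$\bar\rho=\frac{1+\int_1^UBu^{B-1}\,du}{c_*U^B}=\frac1{c_*},\qquad\bar\eta=\frac{\frac12+\int_1^UBu^B\,du}{c_*U^B}=\frac a{c_*}=\min\{1,a\}.$$

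So (10) applies. Since $\kappa\ge z$, every search satisfies

$$m\ge BU+1-\bar\eta-c_*U^B(1-W). \tag{12}$$

The density $c_*\rho$ vanishes where $z<0$, so it attains equality with $c=c_*$. Its distribution function is $\eta/U^B$. It therefore has $1-W=\bar\eta/U^B$, and its cost is $BU+1-\bar\eta-a=N$. Inequality (12) and the discretization in Theorem 3 prove the first formula. The rewards define a judge on traces, so (3) shows that whole traces achieve the same supremum.

The inequality $D\le D_s$ and (5) give $D\le B\log(N/B)$. For equality, let the blocks pass independently with probability $B/N$. Redraw each block until it passes, and take the trace as the response. □

When $a\ge1$, which holds for all sufficiently small $\varepsilon=U^{-B}$, the infimum of the budgets that give win rate $1-\varepsilon$ is

$$\frac{B^2}{B+1}\,\varepsilon^{-1/B}+\frac{B-1}{2(B+1)}\,\varepsilon. \tag{13}$$

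For win rate $0.99$ at depth two, this is $13.335$ draws. By (2), best-of-n needs at least $198$.

Depth also nearly removes the conflict between low cost and low divergence. The density proportional to $e^{\lambda x}$ has the least divergence at its win rate [10]. As $\lambda\to\infty$ with $B$ fixed, it has $\varepsilon\sim1/\lambda$ and $R\sim(1-1/B)^{1-1/B}\lambda^{1/B}$. By (5), the ratio of its cost to (13) tends to $(1+1/B)(1-1/B)^{1-1/B}$. This factor is about $1.061$ at depth two and $1.018$ at depth three. At depth one, the corresponding factor is $2$.

## 4 A fixed number of draws at every depth

A search has *width* $n$ if it never makes more than $n$ draws of any one depth. The draws may come in any order and may be divided among prefixes in any way. Sequential Monte Carlo with $n$ particles is an example. So is blockwise best-of-n, which draws $n$ continuations of a single current prefix and keeps one.

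Let $G_B$ be the distribution function of a sum of $B$ independent exponential variables of rate one. For $n\ge2$, define

$$T_B(\alpha)=G_B\big(nG_B^{-1}(\alpha)\big),\qquad\Phi(x)=1-T_B(1-x),$$

with $T_B(0)=0$ and $T_B(1)=1$. The derivative $T_B'(\alpha)=n^B\exp(-(n-1)G_B^{-1}(\alpha))$ decreases from $n^B$ to zero. Hence $T_B$ is concave and $\Phi$ is convex.

**Theorem 5.** *Let $n\ge2$ and $B\ge1$. Consider all searches of width $n$ on all generators of depth $B$.*

*(a) For a fixed reference distribution $p$, the closure of the set of selected distributions consists of those $q$ with*

$$q(A)\le T_B(p(A))\qquad\text{for every set }A\text{ of responses}. \tag{14}$$

*(b) Every such search satisfies*

$$D\le B\Big(\log n-\frac{n-1}n\Big),\qquad W\le\frac1{(n+1)^{2B-1}}\sum_{j=B}^{2B-1}\binom{2B-1}jn^j. \tag{15}$$

*Blockwise best-of-n approaches both bounds together on suitable generators whose response is the whole trace.*

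*(c) For $\lambda>0$, put $\Theta(x)=(e^{\lambda x}-1)/(e^\lambda-1)$. Let $H$ be the least concave majorant of $\Phi\circ\Theta^{-1}$ on $[0,1]$, and let $f=(H\circ\Theta)'$. Then*

$$\sup(\lambda W-D)=\int_0^1(\lambda xf-f\log f).$$

*Proof.* Let $\nu_B$ have density $\prod_tn(1-z_t)^{n-1}$ on $[0,1)^B$. The variables $-\log(1-z_t)$ are independent and exponential. Their rate is one under Lebesgue measure and $n$ under $\nu_B$. The set

$$S_B(\alpha)=\Big\{z:\;G_B\Big(-\sum_t\log(1-z_t)\Big)<\alpha\Big\}$$

therefore has volume $\alpha$ and $\nu_B$-measure $T_B(\alpha)$. It is a superlevel set of the density. The Neyman–Pearson lemma gives

$$\nu_B(S)\le T_B(\operatorname{vol}S)\qquad\text{for every measurable }S. \tag{16}$$

The main step is the following claim. Let $E$ be a set of traces. A procedure of width $n$, which need not return anything, obtains a member of $E$ with probability at most $T_B(\pi(E))$. For $B=1$, this probability is at most $1-(1-\pi(E))^n=T_1(\pi(E))$.

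For $B>1$, use induction and remove the last depth. Put $v(y)=\pi(E\mid y)$ for $|y|=B-1$. Modify the procedure by conditioning each draw of depth $B$ to miss $E$. Leave the draw unchanged if $v(y)=1$. Denote the modified law by $\mathbb P'$.

Fix the private randomness. A run then consists of at most $nB$ outcomes. The original probability of a run that misses $E$ is its modified probability times $\prod_j(1-v(y_j))$, where $y_j$ are the parents of its draws of depth $B$. A modified run that meets $E$ has a zero factor in this product. Summing over runs and averaging over the private randomness gives

$$\mathbb P(\text{miss }E)=\mathbb E'\prod_j(1-v(y_j))\ge\mathbb E'(1-V)^n.$$

Here $V$ is the largest value of $v$ among the prefixes of length $B-1$ obtained in the modified run, or zero if there are none.

The modified procedure can simulate its draws of depth $B$ with private randomness. It is therefore a procedure of width $n$ for the first $B-1$ blocks. Put $\alpha(z)=\pi(v>z)$. The induction hypothesis gives $\mathbb P'(V>z)\le T_{B-1}(\alpha(z))$. Consequently

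$$\mathbb P(\text{meet }E)\le\mathbb E'\big[1-(1-V)^n\big]\le\int_0^1n(1-z)^{n-1}\,T_{B-1}(\alpha(z))\,dz.$$

The last integral is the $\nu_B$-measure of $\{(z',z):z'\in S_{B-1}(\alpha(z))\}$. This set has volume $\int_0^1\alpha(z)\,dz=\pi(E)$. Inequality (16) proves the claim. Taking $E$ to be the traces with response in $A$ gives (14).

For the converse, use Blackwell's theorem on pairs of distributions [2]. Suppose that at every level the best test of $P$ against $Q$ is at least as powerful as every test of $p$ against $q$, where $p$ and $q$ are finite distributions. The theorem says that one Markov kernel then sends $P$ to $p$ and $Q$ to $q$. By concavity of $T_B$, condition (14) extends to randomized tests. Hence some kernel $K$ sends Lebesgue measure on the cube to $p$, and $\nu_B$ to $q$.

Divide $[0,1)$ into $J$ equal intervals. To define a generator, sample $z$ uniformly from the cube and a response from $K(z,\cdot)$. Block $t$ is the index of the interval that contains $z_t$. The last block also records the response. The reference distribution is exactly $p$.

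Run blockwise best-of-n, keeping at each depth the first draw with the least index. The kept indices have the same law as under $\nu_B$. Given these indices, the response keeps its conditional reference law. The selected distribution is therefore the image under $K$ of the density of $\nu_B$ averaged over the $J^B$ cells. These averages converge uniformly as $J\to\infty$. This proves (a).

The kernel $K$ and the data processing inequality bound $D$ by the divergence of $\nu_B$ from Lebesgue measure. This is the first bound in (15). Let $\widehat F$ be the distribution function of the density $g$ in (1). Condition (14) gives $\widehat F\ge\Phi$ at the points $F_i$. Convexity of $\Phi$ extends this to $[0,1]$. Thus

$$W=\int_0^1(1-\widehat F)\le\int_0^1T_B=\mathbb P(\Gamma/n<\Gamma'),$$

where $\Gamma$ and $\Gamma'$ are independent with distribution function $G_B$. This is the probability that a Poisson process of rate $n$ reaches $B$ arrivals before an independent process of rate one. Equivalently, it supplies at least $B$ of the first $2B-1$ combined arrivals. The second bound follows.

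For sharpness, omit the recorded response in the construction above. Take the cells as responses and rank them by their likelihood ratios. Uniform convergence of the densities gives convergence of $D$. It also gives convergence of $W$, by the equality case of (3). This proves (b).

For (c), note that $H(0)=0$ and $H(1)=1$. The slopes of $H$ are bounded above, since $\Phi\circ\Theta^{-1}$ is Lipschitz. They are at least $1/\Theta'(1)$, since $\Phi(x)\le x\le1-(1-\Theta(x))/\Theta'(1)$. Hence $\psi=\log f-\lambda x$, which differs from $\log H'(\Theta)$ by a constant, is bounded and nonincreasing. The measure $-d\psi$ is carried by the set where $H\circ\Theta=\Phi$. Integration by parts and $\widehat F\ge\Phi$ give

$$\int(g-f)\psi=\int(\widehat F-H\circ\Theta)\,(-d\psi)\ge0.$$

Together with $\int g\log g\ge\int g\log f$, this yields $D-\lambda W\ge\int g\psi\ge\int f\psi$. This is the upper bound in (c).

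It remains to approach $f$. Where $H\circ\Theta>\Phi$, this function is locally an increasing affine function of the convex function $\Theta$. Where $H\circ\Theta=\Phi$, the tangent to $\Phi$ supports it from below. A continuous function with a local supporting line at every interior point is convex. Thus $f$ is nondecreasing, and every set $S$ of length $\alpha$ has

$$\int_Sf\le1-H(\Theta(1-\alpha))\le T_B(\alpha).$$

The discretizations of $f$ used in Theorem 3 therefore satisfy (14). Part (a) and continuity of $W$ and $D$ in $q$ complete the proof. □

For $B=1$, the bounds (15) are (2). The optimal density in (c) is then exponential on an initial interval and equals the best-of-n density $nx^{n-1}$ on the remainder, which may be empty. Like the counterexamples in [9], it modifies best-of-n at the low end of the reward scale.

For $n=B=2$, the limit point in (b) is $W=20/27$ and $D=2\log2-1$. There $\ell(W)-D=7/20-\log(7/5)>0$. Blockwise selection thus passes the conjectured curve even with a uniform reference distribution.

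## 5 Scope and verification

The inequalities hold for every finite generator and every search of the stated kind. Sharpness is over generators, and the extremal generator depends on the target. A particular model may stay far from the frontier. Only block draws are charged, so reward evaluations are free. Methods that choose blocks directly from logits, edit them, or splice different traces are outside the model.

Exact attainment in Theorem 1(a), Corollary 2, Theorem 3 and Theorem 5(a,c) allows the response to be a function of the trace. For whole traces, Theorem 3 locates the frontier to within one expected draw, while Corollary 4 and Theorem 5(b) remain exact. A hard cap on the total number of draws also bounds the expected number, but no sharpness is claimed for such a cap. Nor do the results identify the envelope of the plain best-of-n rule alone. The proofs use no numerical computation and have not been formalized.

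## 6 Prior work

Beirami et al. [1] proved (2) and bounded the divergence of the blockwise decoder of Mudgal et al. [13]. Mroueh and Nitsure [12] treated best-of-n through exponential variables and data processing. Gui, Gârbacea and Veitch [10] found the frontier of win rate and divergence when cost is ignored. Goyal [9] showed that the best-of-n curve is not an upper envelope, which prompted the present question.

At depth one, the least expected cost is $\max_iL_i$. This is the lower bound of Goc and Flamich [7], and (6) applies the same counting idea at each prefix. Block and Polyanskiy [3] study approximate sampling at depth one. Equal pass probabilities are familiar from multilevel splitting [11]. Botta et al. [5] use such an example to show an exponential gain from a process verifier. Golowich et al. [8] analyze particle methods with imperfect verifiers on a given model. The decomposition into two-point groups in Theorem 1(b) is a standard device in Skorokhod embedding [15].

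The case $B=1$ of (14) is Border's condition for symmetric auctions [4]. For decoders that follow a single path, the upper bound also follows from the composition of testing curves due to Dong, Roth and Su [6]. That argument does not cover searches in which later draws affect the choice of earlier blocks. The induction in Section 4 does. The concave majorant in Theorem 5(c) is a form of Myerson's ironing [14].

To the best of the writer's knowledge, the cost formula (4), the frontier (8), the win-rate formula in (11) and Theorem 5 for general searches of depth at least two are new.

## 7 Research process and AI disclosure

Claude, an AI system made by Anthropic, produced the results, proofs and text, starting from [9]. The author of [9] had no part in this paper. No referee or proof assistant has checked it.

## References

[1] Ahmad Beirami, Alekh Agarwal, Jonathan Berant, Alexander D'Amour, Jacob Eisenstein, Chirag Nagpal, and Ananda Theertha Suresh. Theoretical guarantees on the best-of-n alignment policy. In *International Conference on Machine Learning*, PMLR 267, pages 3580–3602, 2025.

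[2] David Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24:265–272, 1953.

[3] Adam Block and Yury Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning, 2023. arXiv:2302.04658.

[4] Kim C. Border. Implementation of reduced form auctions: a geometric approach. *Econometrica*, 59:1175–1187, 1991.

[5] Edoardo Botta, Yuchen Li, Aashay Mehta, Jordan T. Ash, Cyril Zhang, and Andrej Risteski. On the query complexity of verifier-assisted language generation, 2025. arXiv:2502.12123.

[6] Jinshuo Dong, Aaron Roth, and Weijie J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society, Series B*, 84:3–37, 2022.

[7] Daniel Goc and Gergely Flamich. On channel simulation with causal rejection samplers. In *IEEE International Symposium on Information Theory*, 2024.

[8] Noah Golowich, Fan Chen, Dhruv Rohatgi, Raghav Singhal, Carles Domingo-Enrich, Dylan J. Foster, and Akshay Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference, 2026. arXiv:2603.07887.

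[9] Dev D. Goyal. Counterexamples to a best-of-n win-rate bound at every budget. Manuscript, revised 1 November 2026.

[10] Lin Gui, Cristina Gârbacea, and Victor Veitch. BoNBoN alignment for large language models and the sweetness of best-of-n sampling, 2024. arXiv:2406.00832.

[11] Agnès Lagnoux. Rare event simulation. *Probability in the Engineering and Informational Sciences*, 20:45–66, 2006.

[12] Youssef Mroueh and Apoorva Nitsure. Information theoretic guarantees for policy alignment in large language models, 2025. Earlier version arXiv:2406.05883.

[13] Sidharth Mudgal et al. Controlled decoding from language models. In *International Conference on Machine Learning*, 2024.

[14] Roger B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6:58–73, 1981.

[15] Jan Obłój. The Skorokhod embedding problem and its offspring. *Probability Surveys*, 1:321–392, 2004.
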